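\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{scenario}[theorem]{Scenario}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dv}{div}

\title{Minimax Reconstruction Error of Denoising Autoencoders\\ on Unions of Manifolds}
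\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoising autoencoder learns from $n$ pairs of noisy and clean signals. When the clean signals lie on smooth $d$-dimensional manifolds in $\RR^D$ and the Gaussian noise has total variance $\sigma^2$, Yan, Lai and Liao bounded its squared error by a statistical term $D^2n^{-2/(d+2)}$, up to logarithms, a noise term of order $d\sigma^2/D$, and further terms for projection failure and for intersections. We show that minimizing the same loss over a structured class of ReLU autoencoders gives error $O(\sigma^2/D+n^{-2\beta/d}+n^{-1})$ on any finite union of compact $C^\beta$ manifolds, with one logarithm when $d=2\beta$. For smooth manifolds the statistical term is therefore $1/n$. The constant does not depend on $D$, the noise may exceed the reach, intersections add no term, and the distribution on the manifolds is arbitrary. The proof rests on a dimension-free entropy bound for level sets of vector-valued H\"older maps. A second estimator replaces the noise term by the Bayes risk itself. For $d\ge2$ and $d\ne2\beta$, matching lower bounds determine the minimax error and the minimax excess error up to constants, for all $n$, $\sigma$ and $D>d$.
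\end{abstract}

\noindent\textbf{Key words.} denoising autoencoder, manifold hypothesis, minimax rate, ambient dimension, metric entropy

\section{Introduction}

A denoising autoencoder is an encoder--decoder pair fitted to map corrupted inputs to their clean versions \cite{Vincent08}. It is applied to data whose ambient dimension $D$ is far too large for classical nonparametric theory. The usual explanation of its success is that the clean data occupy a set of much smaller dimension $d$. A statistical theory should then say how much error the noise forces on every method, and how many samples a trained network needs to reach that level.

Yan, Lai and Liao \cite{YLL} study this question for noise $\mathcal N(0,\sigma^2I_D/D)$, building on the chart autoencoders of \cite{Schonsheck} and their analysis in \cite{LHLL}. Suppose that the clean data lie on a compact smooth manifold in $[-B,B]^D$ with reach $\tau$, and that $\sigma<q\tau$ for some $q<1$. Their main theorem bounds the expected squared error of an empirical risk minimizer over ReLU networks by
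\begin{equation}\label{eq:old}
C(D^2\log^3D)\,n^{-\frac2{d+2}}\log^4n+\frac{4}{(1-q)^2}\frac{d\sigma^2}D
+12DB^2\exp\Bigl[-\frac D4\Bigl(\sqrt{2q^2\tau^2/\sigma^2-1}-1\Bigr)^2\Bigr].
\end{equation}
They obtain the same form for separated unions. For intersecting unions they restrict the noise further and add $8DB^2p_r$, where $p_r$ is the mass within distance $r$ of the intersections. This term does not decrease with $n$.

Faster rates are known in related problems. For noiseless data, multiscale linear approximation gives squared error $n^{-4/(d+2)}$ up to logarithms \cite{LM}. A $C^\beta$ manifold with positive reach and a density bounded below can be estimated at rate $(\log n/n)^{\beta/d}$ \cite{AL}, and Tang and Yang \cite{TY} reach this exponent by fitting smooth encoder--decoder pairs to clean samples in fixed ambient dimension. Denoising is also equivalent to score estimation \cite{Vincent11}. At noise level $s$ per coordinate, results on scores give excess error $s^{2-d}/n$ for full-dimensional data, either up to logarithms \cite{ZYLL} or under density bounds \cite{DKXZ}. There are extensions to unions of linear subspaces \cite{WC}, and sharp bounds for one subspace when the loss is averaged over noise levels \cite{LCZY}. Azangulov, Deligiannidis and Rousseau \cite{ADR} reduce the dependence on $D$ to logarithms for one manifold carrying a smooth density bounded above and below. Generative models on stratified spaces are treated in \cite{MTL}, and sharp rates from noisy samples alone in \cite{JLiu}. We know of no earlier result that gives the optimal error of an autoencoder trained on $n$ fixed pairs, or the optimal excess error for arbitrary distributions on curved, intersecting components.

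Our main result, Theorem~\ref{thm:erm}, keeps the data and the loss of \cite{YLL} and covers its three geometric scenarios at once. If $J$ charts of smoothness $\beta$ cover the support, then every empirical risk minimizer over an explicit class of ReLU autoencoders has error at most
\begin{equation}\label{eq:new}
C_0(d+\log J)\frac{\sigma^2}D+C\rho_n,\qquad
\rho_n\asymp\begin{cases}n^{-2\beta/d},&d>2\beta,\\ n^{-1}\log(en),&d=2\beta,\\ n^{-1},&d<2\beta.\end{cases}
\end{equation}
Here $C_0$ is absolute, $C$ depends on the regularity and diameter of the support, and $\sigma>0$ is arbitrary. Theorem~\ref{thm:bayes} replaces the first term by the Bayes risk, with constant one, using a softmax autoencoder. Theorem~\ref{thm:minimax} gives matching lower bounds. In particular, the minimax excess error contains a factor $\sqrt{\log(ens^d)}$ over a wide range of noise levels.

Section~\ref{sec:prelim} fixes the geometric and network notation. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, with the auxiliary lemmas proved in Appendix~\ref{sec:app}.

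\medskip\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or the associated operator norm, $\|X\|_{L^p}=(\EE\|X\|^p)^{1/p}$, and $a_+=\max\{a,0\}$. Absolute constants are written $C_0$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on the parameters $d,\beta,H,J$ introduced below. All of them may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Manifolds and graph charts}

Fix $\beta\ge1$, $H>0$ and $B\ge1$, and put $m=\lceil\beta\rceil-1$. For a map $g$ into $\RR^D$, let $\|g\|_{C^\beta}$ be the least number that bounds $\|\partial^\alpha g(z)\|$ for $|\alpha|\le m$ and $\|\partial^\alpha g(z)-\partial^\alpha g(z')\|/\|z-z'\|^{\beta-m}$ for $|\alpha|=m$.

\begin{definition}
A \emph{graph chart} is a map $f(z)=b+Uz+g(z)$ from $\RR^d$ to $\RR^D$, where $b\in[-B,B]^D$, $U^\top U=I_d$ and $U^\top g=0$, and where $g$ is $1$-Lipschitz, vanishes outside $(-1,1)^d$ and has $\|g\|_{C^\beta}\le H$. Its \emph{patch} is $f([-1,1]^d)$, and its \emph{coordinate map} is $\phi(y)=U^\top(y-b)$.
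\end{definition}

We have $\phi\circ f=\mathrm{id}$ and
\begin{equation}\label{eq:bilip}
\|z-z'\|\le\|f(z)-f(z')\|\le\sqrt2\,\|z-z'\|.
\end{equation}
The map $f\circ\phi$ fixes $f(\RR^d)$. Comparing $x$ with a nearest point of this set gives
\begin{equation}\label{eq:retract}
\|f(\phi(x+v))-x\|\le3\dist(x,f(\RR^d))+\sqrt2\,\|U^\top v\|\qquad(x,v\in\RR^D).
\end{equation}
The \emph{reach} of a compact manifold is the largest $\tau$ such that every point at distance less than $\tau$ from it has a unique nearest point on it.

\begin{lemma}[Covering by patches]\label{lem:cover}
Let $\cM\subset[-B,B]^D$ be a compact smooth $d$-dimensional submanifold with reach at least $\tau$ and volume at most $V$. There is $J=J(d,\tau,V)$ such that, for every $\beta\ge1$ and some finite $H$, the manifold is covered by $J$ patches. For $\beta=2$, one can take $H=H(d,\tau)$.
\end{lemma}

\subsection{Neural networks and Gaussian inequalities}

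A \emph{ReLU network} alternates affine maps with the coordinatewise map $a\mapsto a_+$. We measure it by its depth $L$, width $p$, number $K$ of nonzero parameters, and largest absolute parameter $\kappa$. Minima, maxima and the truncation $\clip(z,t)$ of the coordinates of $z$ to $[-t,t]$ are computed exactly by such networks. By \cite[Proposition~2 and its proof]{Yarotsky}, a network of constant width, bounded weights and depth $O(\log(2/\zeta))$ computes a piecewise linear interpolant of $t^2$ on $[0,1]$ with error at most $\zeta$. We write $\mathrm{sq}_\zeta$ for its composition with $t\mapsto\min\{|t|,1\}$. This function is $2$-Lipschitz and takes values in $[0,1]$.

We use three standard facts, where $\eps\sim\mathcal N(0,s^2I_D)$; see \cite{Vershynin}.
\begin{itemize}
\item[(G1)] If centered Gaussian processes satisfy $\EE(X_a-X_b)^2\le\EE(Y_a-Y_b)^2$ for all $a,b$, then $\EE\sup X_a\le\EE\sup Y_a$.
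\item[(G2)] If $F$ is $r$-Lipschitz, then $\|F(\eps)-\EE F(\eps)\|_{L^6}\le C_0rs$.
\item[(G3)] If a $C^1$ vector field $\Phi$ and its derivatives grow at most polynomially, then $\EE\ip\eps{\Phi(\eps)}=s^2\EE\dv\Phi(\eps)$.
\end{itemize}

\section{Denoising autoencoders and their optimal generalization error}\label{sec:main}

\subsection{Data setting}

\begin{setting}[Noisy and clean pairs]\label{set:data}
The sample is $(y_i,x_i)_{i=1}^n$ with $y_i=x_i+\eps_i$. The variables $x_i\sim\mu$ and $\eps_i\sim\mathcal N(0,s^2I_D)$ are all independent, and $s=\sigma/\sqrt D>0$ is known.
\end{setting}

\begin{scenario}[Finite union of patches]\label{sc:union}
The distribution $\mu$ belongs to the class $\cP$ of probability measures whose support lies in a union of $J$ patches and has diameter at most $R$, where $R\ge1$. The patches are unknown and may meet in any way.
\end{scenario}

By Lemma~\ref{lem:cover}, this includes the single manifolds, separated unions and intersecting unions of \cite{YLL}, for every $\beta$. For a connected manifold one can take $R=2\sqrt{2d}\,J$.

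The risk of a map $G$ is $\cL(G)=\EE\|G(y)-x\|^2$, for a fresh pair $(y,x)$. It is minimized by the posterior mean $G_\mu(y)=\EE[x\mid y]$. With $\cL^*=\cL(G_\mu)$ denoting the Bayes risk,
\begin{equation}\label{eq:excess}
\cL(G)-\cL^*=\EE\|G(y)-G_\mu(y)\|^2.
\end{equation}
We write $\mu_n$ for the empirical measure of $x_1,\dots,x_n$.

\subsection{Denoising autoencoder}

As in \cite{Schonsheck,LHLL}, the latent vector has $d$ coordinates and one weight for each chart. Here the coordinates are affine in the input, and the weights select the chart that reconstructs the input best. Fix an accuracy $\delta\in(0,1]$ and put
\[
B_1=2+B\sqrt D+\sqrt d+H+\sigma,\qquad N_\delta=\delta^{-d/\beta},\qquad \Lambda=\log\frac{B_1D}{\delta\min\{\sigma,1\}}.
\]
Every point of a patch has norm at most $B_1$. All the networks in this subsection have size
\begin{equation}\label{eq:size}
L=O(\Lambda),\quad p=O(D+N_\delta),\quad K=O\bigl(DN_\delta+(D+N_\delta)\Lambda\bigr),\quad\kappa=e^{O(\Lambda)}.
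\end{equation}

\begin{lemma}[Chart networks]\label{lem:chartnet}
Each graph chart $f$ has a ReLU approximation $\tilde f(z)=b+Uz+\tilde g(z)$ with $\sup_{\RR^d}\|\tilde f-f\|\le\delta$. The map $\tilde g$ is a fixed network followed by a linear layer whose columns are Taylor coefficients of $g$ on a fixed grid. In particular, $\tilde f=f$ when $g=0$.
\end{lemma}

A parameter $\theta\in\Theta$ consists of graph charts $f_1,\dots,f_J$ together with linear charts $f_{J+j}(z)=U_{J+j}z$, $j\le J$, such that the range of $U_{J+j}$ contains $\tilde f_j(0)$. The linear charts let a continuous network pass between charts without leaving their union. The candidate reconstructions are $a_j(y)=\tilde f_j(\phi_j(y))$ for $j\le2J$.

\begin{lemma}[Gate]\label{lem:gate}
There is a ReLU network $(w_1,\dots,w_{2J})$ on $\RR^D$, depending continuously on $\theta$, with two properties.
\begin{itemize}
\item[(a)] For every $y$, at most one $w_j(y)$ is positive.
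\item[(b)] If $\|x\|\le B_1$ and $y=x+\eps$, then with probability at least $1-2(\delta/B_1)^4$ some index $j$ satisfies
\[
w_j(y)\ge1+\|\phi_j(y)\|,\qquad\|y-a_j(y)\|^2\le\min_k\|y-a_k(y)\|^2+4\delta^2.
\]
\end{itemize}
\end{lemma}

The encoder is $\cE_\theta(y)=(\phi_j(y),w_j(y))_{j\le2J}\in\RR^{2J(d+1)}$, and the decoder is
\begin{equation}\label{eq:decoder}
\cD_\theta\bigl((z_j,w_j)_j\bigr)=\sum_{j=1}^{2J}\Bigl[\tilde f_j\bigl(\clip(z_j,(w_j-1)_+)\bigr)-\bigl(1-\min\{(w_j)_+,1\}\bigr)\tilde f_j(0)\Bigr].
\end{equation}
Both are ReLU networks of size \eqref{eq:size}, and the class $\{G_\theta=\cD_\theta\circ\cE_\theta\}$ does not depend on the sample. Let $\widehat G=G_{\hat\theta}$, where $\hat\theta$ is any measurable global minimizer of
\begin{equation}\label{eq:loss}
\cL_n(G_\theta)=\frac1n\sum_{i=1}^n\|\cD_\theta\circ\cE_\theta(y_i)-x_i\|^2.
\end{equation}
Such minimizers exist because the loss is continuous in $\theta$ and, by the Arzel\`a--Ascoli theorem, $\Theta$ is compact when the maps $g_j$ carry the $C^m$ topology.

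\subsection{Reconstruction error}

For $0<t\le\infty$, define
\[
\rho_n(t)=\frac1n\sum_{k=1}^n\min\{t^2,k^{-2\beta/d}\},\qquad\rho_n=\rho_n(\infty).
\]
The order of $\rho_n$ is given in \eqref{eq:new}. When the noise is very small, the input is itself a good estimate. We therefore also consider $\widehat G^\dagger(y)$, the projection of $\widehat G(y)$ onto the closed ball with center $y$ and radius $\sigma$.

\begin{theorem}\label{thm:erm}
In Setting~\ref{set:data} and Scenario~\ref{sc:union}, for all $n\ge1$, $D\ge d$, $\sigma>0$ and $\delta\in(0,1]$,
\begin{align}
\EE\cL(\widehat G)&\le C_0(d+\log J)\frac{\sigma^2}D+C_0\delta^2+C\rho_n+\frac{CR^2}n,\label{eq:main}\\
\EE\cL(\widehat G^\dagger)&\le C_0(d+\log J)\frac{\sigma^2}D+C_0\delta^2+C\rho_n(\sigma)+\frac{C\min\{\sigma,R\}^2}n.\label{eq:main2}
\end{align}
Here $C_0$ is absolute and $C$ depends only on $d,\beta,H,J$.
\end{theorem}

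The choice $\delta^2=\rho_n$ gives \eqref{eq:new}. The theorem compares with \eqref{eq:old} as follows.
\begin{itemize}
\item[(i)] \textbf{Statistical term.} On smooth manifolds we may take $\beta>d/2$, which improves $n^{-2/(d+2)}\log^4n$ to $1/n$. If the constant is to depend only on the dimension, reach and volume of a connected manifold, take $\beta=2$. The rate is then $1/n$ for $d\le3$, $\log(en)/n$ for $d=4$, and $n^{-4/d}$ for $d\ge5$.
\item[(ii)] \textbf{Ambient dimension.} The factor $D^2\log^3D$ is gone, so the bound is informative even when $D\gg n$.
\item[(iii)] \textbf{Noise level and intersections.} No condition relates $\sigma$ to the reach or to the separation of components. The projection-failure and ambiguity terms are absent.
\item[(iv)] \textbf{Network size.} For $\delta^2=\rho_n$ we have $N_\delta\le\min\{n,n^{d/(2\beta)}\}$. If $2\beta>d+2$, this is of smaller order than the corresponding factor $n^{d/(d+2)}$ in \cite{YLL}. Decreasing $\delta$ enlarges the network and never worsens the bound.
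\end{itemize}

\begin{remark}
Our class has tied weights and smoothness constraints. We make no claim about minimizers over all sparse networks of size \eqref{eq:size}. Also, the noise term in \eqref{eq:main} has the same order in $\sigma$ and $D$ as in \eqref{eq:old}, but its coefficient may be larger. Theorem~\ref{thm:bayes} removes this loss.
\end{remark}

The proof, in Section~\ref{pf:erm}, does not count network parameters. It shows that the loss of each $G_\theta$ is comparable to the squared distance from the clean point to the charts, up to the noise term. It then transfers this distance from the sample to the population one level set at a time.

\subsection{Excess over the Bayes risk}

If the corruption is redrawn throughout training, the loss becomes $n^{-1}\sum_i\EE_\eps\|G(x_i+\eps)-x_i\|^2$. Its minimizer over all maps is the well-known empirical posterior mean
\[
G_{\mu_n}(y)=\frac{\sum_ix_i\exp(-\|y-x_i\|^2/(2s^2))}{\sum_i\exp(-\|y-x_i\|^2/(2s^2))}.
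\]
This is a tied-weight autoencoder with one softmax layer of $n$ units. It uses no geometric parameter.

\begin{theorem}\label{thm:bayes}
In Setting~\ref{set:data} and Scenario~\ref{sc:union}, let $d\ge2$ and $\bar s=\min\{1,\max\{s,n^{-1/d}\}\}$. For all $n$, $D$ and $\sigma$,
\begin{equation}\label{eq:bayes}
\EE\cL(G_{\mu_n})\le\cL^*+C\,\frac{\bar s^{\,2-d}}n\min\Bigl\{\sqrt{\log(en\bar s^{\,d})},\frac R{\bar s}\Bigr\}+\frac{CR^2}n,
\end{equation}
where $C$ depends only on $d$ and $J$. For $d=1$ the statement holds with $d$ replaced by $2$.
\end{theorem}

Uniformly in $\sigma$, the middle term is $O(n^{-2/d})$ for $d\ge3$ and $O(\sqrt{\log(en)}/n)$ for $d\le2$. Letting $n\to\infty$ in any of the three bounds of \cite{YLL} shows that $\cL^*$ is at most the sum of its $n$-independent terms. Thus \eqref{eq:bayes} improves their statistical term with no loss in the others.

\subsection{Minimax optimality}

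With infima over all estimators based on the $n$ pairs, define
\[
\mathfrak R=\inf_{G}\sup_{\mu\in\cP}\EE\cL(G),\qquad\mathfrak E=\inf_G\sup_{\mu\in\cP}\bigl(\EE\cL(G)-\cL^*\bigr).
\]

\begin{theorem}\label{thm:minimax}
Let $J\ge2$ and $d\ne2\beta$. Uniformly over $n\ge1$, $D>d$ and $\sigma>0$, with constants depending only on $d,\beta,H,J,R$,
\[
\mathfrak R\asymp\min\{s^2,1\}+\rho_n(\sigma).
\]
If moreover $d\ge2$, then
\[
\mathfrak E\asymp\begin{cases}
s^2+\rho_n(\sigma),&s\le n^{-1/d},\\[2pt]
n^{-1}s^{2-d}\min\bigl\{\sqrt{\log(ens^d)},\,1/s\bigr\},&n^{-1/d}\le s\le1,\\[2pt]
n^{-1},&s\ge1.
\end{cases}
\]
For $d=2\beta$ the same bounds hold with $\rho_n(\sigma)/\log(en)$ in place of $\rho_n(\sigma)$ in the lower bounds.
\end{theorem}

For fixed $\sigma$ we have $\rho_n(\sigma)\asymp\rho_n$. So when $d\ne2\beta$, the autoencoder $\widehat G$ itself is minimax optimal, uniformly in $n$ and $D$. For the excess error, $\widehat G^\dagger$ is optimal when the noise per coordinate is below the sample spacing $n^{-1/d}$, and $G_{\mu_n}$ is optimal above it. Smoothness matters only in the first regime.

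\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:erm}}\label{pf:erm}

Let the patches of $f_1^*,\dots,f_J^*$ cover the support of $\mu$, and complete these charts to a parameter $\theta^*\in\Theta$. Put
\[
\gamma_\theta(x)=\min_{j\le2J}\dist(x,f_j(\RR^d)),\qquad\cV=(d+\log J)s^2+\delta^2.
\]

\step{Step 1: Comparing the loss with a distance.}

\begin{lemma}\label{lem:sandwich}
Let $\theta\in\Theta$ and $\|x\|\le B_1$. Then
\begin{itemize}
\item[(a)] $\gamma_\theta(x)\le\|G_\theta(y)-x\|+\delta$ for every $y\in\RR^D$;
\item[(b)] $\EE_\eps\|G_\theta(x+\eps)-x\|^2\le C_0(\gamma_\theta(x)^2+\cV)$.
\end{itemize}
\end{lemma}

Part (a) holds for every $y$, so it applies even though $\hat\theta$ depends on the training noise. The function $\gamma_{\theta^*}$ vanishes on the support of $\mu$. Using (a), the minimality of $\hat\theta$, and then (b), we get
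\begin{equation}\label{eq:train}
\EE\int\gamma_{\hat\theta}^2\,d\mu_n\le2\EE\cL_n(\widehat G)+2\delta^2\le2\cL(G_{\theta^*})+2\delta^2\le C_0\cV.
\end{equation}

\step{Step 2: Counting level sets.}
The entropy of a H\"older ball of $\RR^D$-valued maps grows with $D$, and entropy bounds for Hilbert-valued maps restrict the range \cite{PM}. We need only the norm of such a map, and only up to a constant factor.

\begin{lemma}[Dimension-free entropy of level sets]\label{lem:entropy}
For $H',r>0$ there is a family $\mathcal A_r$ of Borel subsets of $[-1,1]^d$ with
\[
\log|\mathcal A_r|\le C(d,\beta,H')\,(1+r^{-d/\beta})
\]
and the following property. For every $D$ and every $F:[-1,1]^d\to\RR^D$ with $\|F-F(0)\|_{C^\beta}\le H'$, some $A\in\mathcal A_r$ satisfies $\{\|F\|>7r\}\subset A\subset\{\|F\|>r\}$.
\end{lemma}

For $\theta\in\Theta$, $j\le2J$ and $\ell\le J$, consider
\[
F_{j\ell}=f_j\circ\phi_j\circ f_\ell^*-f_\ell^*=g_j\circ\phi_j\circ f^*_\ell-(I-U_jU_j^\top)(f_\ell^*-b_j).
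\]
The linear maps here have norm at most one. The chain rule therefore gives $\|F_{j\ell}-F_{j\ell}(0)\|_{C^\beta}\le H'$ on $[-1,1]^d$, with $H'=H'(d,\beta,H)$. Choose $A_{j\ell}\in\mathcal A_r$ for $F_{j\ell}$, and put $A_\theta=\bigcup_\ell f_\ell^*(\bigcap_jA_{j\ell})$. By \eqref{eq:retract},
\[
\gamma_\theta(f^*_\ell(z))\le\min_j\|F_{j\ell}(z)\|\le3\gamma_\theta(f^*_\ell(z)).
\]
Hence, within the support of $\mu$,
\begin{equation}\label{eq:bracket}
\{\gamma_\theta>7r\}\subset A_\theta\subset\{\gamma_\theta>r/3\}.
\end{equation}
The sets $A_\theta$ belong to a nonrandom family $\mathcal B_r$ with at most $|\mathcal A_r|^{2J^2}$ members.

\step{Step 3: Passing from the sample to the population.}
For a fixed set $A$,
\[
\EE\exp\bigl[\tfrac n2(\mu(A)-2\mu_n(A))\bigr]=e^{n\mu(A)/2}\bigl(1-(1-e^{-1})\mu(A)\bigr)^n\le1.
\]
Jensen's inequality gives $\EE\max_{A\in\mathcal B_r}(\mu(A)-2\mu_n(A))\le2n^{-1}\log|\mathcal B_r|$. With \eqref{eq:bracket}, this yields
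\begin{equation}\label{eq:level}
\EE\mu(\gamma_{\hat\theta}>7r)\le2\EE\mu_n(\gamma_{\hat\theta}>r/3)+\frac Cn\bigl(1+\min\{n,r^{-d/\beta}\}\bigr).
\end{equation}
For $r\ge R$ the last term can be dropped. Indeed, $\gamma_{\hat\theta}$ is $1$-Lipschitz, so if it exceeds $7r$ at one point of the support, it exceeds $6r$ at all of them.

Multiply \eqref{eq:level} by $98r$ and integrate over $0<r<t/7$. The left side becomes $\EE\int\min\{\gamma_{\hat\theta},t\}^2d\mu$. On the right we use
\[
\min\{n,r^{-d/\beta}\}\le1+\#\{k\le n:k^{-\beta/d}>r\},\qquad\int_0^t2r\,\#\{k\le n:k^{-\beta/d}>r\}\,dr=n\rho_n(t).
\]
Together with \eqref{eq:train}, this gives, for $0<t\le\infty$,
\begin{equation}\label{eq:pop}
\EE\int\min\{\gamma_{\hat\theta},t\}^2d\mu\le C_0\cV+C\rho_n(t)+\frac{C\min\{t,R\}^2}n.
\end{equation}

\step{Step 4: Combining the bounds.}
The test pair is independent of $\hat\theta$. So Lemma~\ref{lem:sandwich}(b) and \eqref{eq:pop} with $t=\infty$ prove \eqref{eq:main}.

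Projection onto the ball with center $y$ and radius $\sigma$ is $1$-Lipschitz and moves $x$ by $(\|\eps\|-\sigma)_+$. Therefore
\[
\|\widehat G^\dagger(y)-x\|\le\min\{\|\widehat G(y)-x\|,2\sigma\}+(\|\eps\|-\sigma)_+.
\]
The last term has second moment at most $\operatorname{Var}(\|\eps\|^2)/\sigma^2=2s^2$. Given $x$ and the sample, the first has second moment at most $C_0(\min\{\gamma_{\hat\theta}(x),\sigma\}^2+\cV)$, by Lemma~\ref{lem:sandwich}(b). Now \eqref{eq:pop} with $t=\sigma$ proves \eqref{eq:main2}. \qed

\subsection{Proof of Theorem~\ref{thm:bayes}}

We use only that each patch is the image of a subset of $[-1,1]^d$ under a map satisfying \eqref{eq:bilip}. The case $d=1$ is therefore contained in the case $d=2$.

\step{Step 1: Leaving one point out.}
We use an exchangeability argument of the type in \cite{FW}. Draw $x_0,\dots,x_n$ independently from $\mu$. Let $G^+$ be the posterior mean for their empirical measure, and let $G^{(i)}$ be the one with $x_i$ omitted. By exchangeability, and because $G^+$ is optimal for the empirical measure,
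\begin{align*}
\EE\cL(G_{\mu_n})&=\frac1{n+1}\EE\sum_i\|G^{(i)}(x_i+\eps)-x_i\|^2,\\
\cL^*&=\frac1{n+1}\EE\sum_i\|G_\mu(x_i+\eps)-x_i\|^2\ge\frac1{n+1}\EE\sum_i\|G^+(x_i+\eps)-x_i\|^2.
\end{align*}
Fix the points and an index $i$. Put $v_k=x_k-x_i$ and
\[
u(\eps)=\log\sum_{k\ne i}\exp\Bigl(\frac{\ip\eps{v_k}}{s^2}-\frac{\|v_k\|^2}{2s^2}\Bigr),\qquad V=s^2\nabla u,\qquad\pi=\frac1{1+e^u}.
\]
Then $G^{(i)}(x_i+\eps)-x_i=V$ and $G^+(x_i+\eps)-x_i=(1-\pi)V$. Hence
\begin{equation}\label{eq:loo}
\EE\cL(G_{\mu_n})-\cL^*\le\frac2{n+1}\EE\sum_{i=0}^n\xi_i,\qquad\xi_i=\EE_\eps\bigl[\pi\|V\|^2\bigr].
\end{equation}
We bound $\sum_i\xi_i$ for every configuration of points in the support. Note that $\|V\|\le R$.

\step{Step 2: Integrating by parts.}
Let $u_0\le u$ be affine, and put $\bar v=s^2\nabla u_0$ and $\pi_0=1/(1+e^{u_0})$. Let $\psi(t)=\log(1+e^{-t})$ and $\chi=\psi(u_0)-\psi(u)$. Then $0\le\chi\le\psi(u_0)$ and $s^2\nabla\chi=\pi V-\pi_0\bar v$. Since $u$ is convex, $\dv V\ge0$. Applying (G3) to $\chi V$ gives
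\[
\EE[\chi\ip\eps V]\ge\xi_i-\EE[\pi_0\ip{\bar v}V].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stein}
\xi_i\le\|\psi(u_0)\|_{L^2}\,\|\ip\eps V_+\|_{L^2}+\|\bar v\|\,\|\pi_0\|_{L^2}\,\|V\|_{L^2}.
\end{equation}

\step{Step 3: Bounding one term.}
Define
\[
\Delta_i=\min_{k\ne i}\|v_k\|,\qquad n_i=\#\{k\ne i:\|v_k\|\le s\},\qquad M_i=1+\sum_{k\ne i}e^{-\|v_k\|^2/(8s^2)}.
\]
Put $\omega_i=s^2/n_i$ if $n_i\ge1$, and $\omega_i=\Delta_i^2$ otherwise.

\begin{lemma}\label{lem:spread}
There is $r_i\le\min\{R,\,C(\Delta_i+s\sqrt{\log(eM_i)})\}$ such that $\|V\|_{L^2}\le r_i$ and $\|\ip\eps V_+\|_{L^2}\le Csr_i$.
\end{lemma}

Suppose that $n_i\ge1$, and let $\bar v$ be the mean of the $n_i$ vectors $v_k$ of norm at most $s$. By Jensen's inequality we may take $u_0=\log n_i+\ip\eps{\bar v}/s^2-1/2$. The functions $\psi(u_0)$, $\pi_0$ and $\pi$ are at most $e^{-u_0}$, and $\|e^{-u_0}\|_{L^2}\le e^{3/2}/n_i$.

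Suppose that $n_i=0$, so that $\Delta_i>s$. Let $\bar v$ be a shortest $v_k$, and take $u_0=\ip\eps{\bar v}/s^2-\Delta_i^2/(2s^2)$. Then $\|\psi(u_0)\|_{L^2}\le\log2+\|u_0\|_{L^2}\le3\Delta_i^2/s^2$ and $\|\bar v\|\pi_0\le\Delta_i^2/s$.

In both cases, \eqref{eq:stein} gives $\xi_i\le C\omega_ir_i/s$. We also have $\xi_i\le r_i^2$. Assume now that $s\le1$, and put $\lambda_i=\min\{\sqrt{\log(eM_i)},R/s\}\ge1$, so that $r_i\le C(\Delta_i+s\lambda_i)$. Use the first bound when $\Delta_i\le s\lambda_i$. Otherwise $\omega_i=\Delta_i^2$, and we use the second. This yields
\begin{equation}\label{eq:one}
\xi_i\le C\omega_i\lambda_i.
\end{equation}

\step{Step 4: Summing over the sample.}

\begin{lemma}\label{lem:packing}
Let $d\ge2$ and $s\le1$. There is a set $I$ containing all but at most $J$ indices such that $\sum_{i\in I}\omega_i\le C\bar s^{\,2-d}$ and $\sum_{i\in I}\omega_i(M_i-1)\le Cns^2$.
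\end{lemma}

Let $a=n\bar s^{\,d}\ge1$. Since $\sqrt{\log(eM)}\le\sqrt{\log(ea)}+M/a$ for $M\ge1$, the lemma gives
\[
\sum_{i\in I}\omega_i\sqrt{\log(eM_i)}\le C\bar s^{\,2-d}\sqrt{\log(ea)}.
\]
If $s\ge n^{-1/d}$, then also $\sum_I\omega_i\lambda_i\le C\bar s^{\,2-d}R/\bar s$. If $s<n^{-1/d}$, then $\sqrt{\log(ea)}=1\le R/\bar s$. The indices outside $I$ contribute at most $JR^2$ to $\sum_i\xi_i$. With \eqref{eq:loo} and \eqref{eq:one}, this proves \eqref{eq:bayes} for $s\le1$.

For $s>1$, Step 3 gives $\xi_i\le R^2\EE\pi\le CR^2/(1+n_i)$. The support can be partitioned into $C$ sets of diameter at most one, and each contributes at most one to $\sum_i1/(1+n_i)$. Thus $\sum_i\xi_i\le CR^2$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

In this proof the constants may also depend on $R$. The upper bounds follow from \eqref{eq:main2} with $\delta^2=\rho_n(\sigma)$, from \eqref{eq:bayes}, and from the constant estimator $x_1$, whose risk is at most $R^2$. Here we use $\min\{\sigma,R\}^2/n\le R^2\rho_n(\sigma)$.

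For the lower bounds we use the following elementary fact. If a uniform sign times $t$ is observed in $\mathcal N(0,s^2)$ noise and $0<t\le s$, then its Bayes squared error is at least an absolute constant times $t^2$. Two atoms at distance $\min\{s,1\}$ therefore give $\mathfrak R\ge c\min\{s^2,1\}$.

\step{Step 1: Unobserved parts of the manifold.}
Let $1\le N\le n$. Choose points $z_0,\dots,z_N\in[0,1/(2\sqrt d)]^d$ at mutual distances at least $2h$, where $h=cN^{-1/d}<1/2$. Let $\chi$ be a smooth function supported in the unit ball with $\chi(0)=1$. For $t=c'\min\{\sigma,N^{-\beta/d}\}$, set
\[
f(z)=\Bigl(z,\ \sum_{k=1}^N\chi\Bigl(\frac{z-z_k}h\Bigr)v_k\Bigr),
\]
where the $v_k$ are independent and uniform on $\{\pm t/\sqrt{D-d}\}^{D-d}$. The second component has $C^\beta$ norm and Lipschitz constant at most $Cth^{-\beta}$, and $D/(D-d)\le d+1$. So for small $c'$, the map $f$ is a graph chart, $t\le1/4$, and $t/\sqrt{D-d}\le s$.

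Give mass $1/(2n)$ to each $f(z_k)$ with $k\ge1$, and the rest to $f(z_0)$. This distribution belongs to $\cP$. For each $k\ge1$, with probability at least $1/(4n)$ the test point is $f(z_k)$ and no training point is. Even if $k$ is revealed, the signs of $v_k$ are then seen only through the noisy test point, and the conditional error is at least $ct^2$. Hence
\[
\mathfrak R\ge\frac{cW}n,\qquad W=\max_{N\le n}N\min\{\sigma^2,N^{-2\beta/d}\}.
\]
If $d>2\beta$, the choice $N=n$ shows that $n\rho_n(\sigma)\le CW$. If $d<2\beta$, take $N=\min\{n,\lceil\sigma^{-d/\beta}\rceil\}$. The terms of $n\rho_n(\sigma)$ with $k\le N$, and those with $k>N$, each sum to at most $CN\min\{\sigma^2,N^{-2\beta/d}\}$. So the same bound holds. If $d=2\beta$, the $k$th term is at most $W/k$, whence $n\rho_n(\sigma)\le W\log(en)$. This proves the lower bounds on $\mathfrak R$.

\step{Step 2: Two parallel layers.}
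We apply Assouad's method \cite[Chapter~2]{Tsybakov} to a heavy layer of atoms and a light one. Let $N=\lfloor1/\bar s\rfloor^d$, so that $(2\bar s)^{-d}\le N\le\bar s^{-d}\le n$. If $N>1$, then $s\le\bar s$. We can therefore choose grid points $z_1,\dots,z_N\in[0,1/(2\sqrt d)]^d$ at mutual distances at least $s/(2\sqrt d)$. Put
\[
r=\tfrac12\min\bigl\{s\sqrt{\log(en/N)},1\bigr\},\qquad\lambda=\frac rs,\qquad w=e^{-\lambda^2/2},\qquad\alpha^2=\frac N{4nw}.
\]
Since $1/w\le(en/N)^{1/8}\le2n/N$, we have $\alpha\le1$. For $\iota\in\{0,1\}^N$, let $\mu_\iota$ be proportional to the measure with mass $1$ at each $(z_k,r,0)$ and mass $w(1+\alpha\iota_k)$ at $(z_k,0,0)$. The normalizing constant lies in $[N,3N]$. The support has diameter at most one and lies in two flat patches, so $\mu_\iota\in\cP$.

Let $\iota$ and $\iota'$ differ only in coordinate $k$. The vectors of square roots of their unnormalized masses have norms at least $\sqrt N$ and differ by at most $\alpha\sqrt w/2$. After normalization, their squared distance is at most $\alpha^2w/N=1/(4n)$. Squared Hellinger distance is subadditive over products, and the noise does not depend on $\iota$. So the laws of the two training samples are within total variation distance $1/2$.

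Write $y=(y',t,y'')$ with $y'\in\RR^d$ and $t\in\RR$. Coordinate $d+1$ of $G_{\mu_\iota}(y)$ equals $r/(1+O_\iota)$, where the posterior odds of the light layer are
\[
O_\iota=e^{-\lambda t/s}\Bigl(1+\alpha\sum_l\iota_lp_l(y')\Bigr),\qquad p_l(y')=\frac{e^{-\|y'-z_l\|^2/(2s^2)}}{\sum_je^{-\|y'-z_j\|^2/(2s^2)}}.
\]
Let $A_k=\{\|y'-z_k\|\le s,\ |t|\le s/\max\{1,\lambda\}\}$. On this set the odds lie in $[1/e,2e]$, and the separation of the grid gives $p_k\ge c$. Thus $\|G_{\mu_\iota}-G_{\mu_{\iota'}}\|\ge cr\alpha$ on $A_k$.

Let $\nu_k$ be $w/(3N)$ times the law $\mathcal N((z_k,0,0),s^2I_D)$. Then $\nu_k(A_k)\ge cw/(N\max\{1,\lambda\})$, and so
\[
\|G_{\mu_\iota}-G_{\mu_{\iota'}}\|_{L^2(\nu_k)}^2\ge\frac{cr^2}{n\max\{1,\lambda\}}=\frac{cr\min\{r,s\}}n.
\]
For any estimator $G$, the total variation bound shows that
\[
\EE_\iota\|G-G_{\mu_\iota}\|^2_{L^2(\nu_k)}+\EE_{\iota'}\|G-G_{\mu_{\iota'}}\|^2_{L^2(\nu_k)}\ge\tfrac14\|G_{\mu_\iota}-G_{\mu_{\iota'}}\|_{L^2(\nu_k)}^2.
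\]
Under every $\mu_\iota$, the law of $y$ is at least $\sum_k\nu_k$. Averaging over $\iota$, summing over $k$ and using \eqref{eq:excess}, we obtain
\begin{equation}\label{eq:assouad}
\mathfrak E\ge\frac{cN}n\,r\min\{r,s\}.
\end{equation}

\step{Step 3: Combining the bounds.}
If $s\ge1$, then $N=1$ and $r=1/2$, so \eqref{eq:assouad} gives $c/n$. If $s\le1$, then $r\ge s/2$. In that case \eqref{eq:assouad} gives the stated bound for $s\ge n^{-1/d}$, and $\mathfrak E\ge cs^2$ for $s\le n^{-1/d}$. Finally, Lemma~\ref{lem:sandwich}(b) at $\theta^*$ with $\delta\to0$ shows that $\cL^*\le Cs^2$ on $\cP$. For $s\le n^{-1/d}$ it follows that $\mathfrak R\le\mathfrak E+Cs^2\le C\mathfrak E$, and the lower bound on $\mathfrak R$ completes the proof. \qed

\section{Conclusion}

A ReLU autoencoder trained on $n$ noisy and clean pairs can reach the minimax reconstruction error on a finite union of manifolds, in any ambient dimension and with no condition on intersections or densities. For smooth manifolds the statistical term is $1/n$. We have not closed a logarithmic gap at $d=2\beta$, and we have not determined the exact excess rate for $d=1$. As in \cite{YLL}, Theorem~\ref{thm:erm} concerns global minimizers and does not address how to compute them.

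\appendix
\section{Proofs of auxiliary lemmas}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:cover}}

We use two standard consequences of positive reach \cite{NSW,AL}. First, let $b\in\cM$ and let $U$ be an orthonormal tangent frame at $b$. The points of $\cM$ within distance $\tau/8$ of $b$ lie on a graph $b+Uz+h(z)$, $\|z\|\le\tau/8$, where $h$ is smooth, $U^\top h=0$, $h(0)=0$, $dh(0)=0$ and $\|d^2h\|\le C_0/\tau$. Second, for $t\le\tau/8$, the manifold is covered by $C_dVt^{-d}$ balls of radius $t/2$ centered on it.

Let $\chi$ be a smooth cutoff supported in the unit ball and equal to one on the ball of radius $1/2$. The map $g=\chi(\cdot/t)h$ is smooth, with $\|dg\|\le C_dt/\tau$ and $\|d^2g\|\le C_d/\tau$. Take $t=c_d\min\{\tau,1\}$ with $c_d$ small. Then $b+Uz+g(z)$ is a graph chart for $H=\|g\|_{C^\beta}$ or any larger value, and its patch contains the part of $\cM$ within distance $t/2$ of $b$. Use one chart for each ball. \qed

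\subsection{Proof of Lemma~\ref{lem:chartnet}}

We follow the construction of \cite{Yarotsky}, with vector coefficients. Let $\psi_v(z)=\prod_{i\le d}(1-|z_i-v_i|/h)_+$ for $v\in h\mathbb Z^d$, where $h=c\delta^{1/\beta}\le1$. These functions sum to one. By Taylor's theorem, for small $c$,
\[
\Bigl\|g(z)-\sum_v\sum_{|\alpha|\le m}\frac{\partial^\alpha g(v)}{\alpha!}\,\psi_v(z)(z-v)^\alpha\Bigr\|\le Ch^\beta\le\frac\delta2\qquad(z\in\RR^d).
\]
Only the $O(N_\delta)$ nodes in $(-1,1)^d$ contribute. Truncating each $z_i-v_i$ to $[-1,1]$ does not change $\psi_v(z)(z-v)^\alpha$. This function is thus a product of at most $d+m$ piecewise linear factors with values in $[-1,1]$.

Replace each multiplication $ab$ by $\mathrm{sq}_\zeta((a+b)/2)-\mathrm{sq}_\zeta((a-b)/2)$, which stays in $[-1,1]$, and take $\zeta=c\delta/N_\delta$. The coefficients have norm at most $H$, so the total change is at most $\delta/2$. The scalar features have depth $O(\Lambda)$ and $O(N_\delta\Lambda)$ parameters in all. The last layer has $O(DN_\delta)$ parameters. Since $\mathrm{sq}_\zeta$ is $2$-Lipschitz, the map $\tilde f$ is $e^{O(\Lambda)}$-Lipschitz. \qed

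\subsection{Proof of Lemma~\ref{lem:gate}}

Put $\eta=(\delta/B_1)^4$ and $T=4B_1/\sqrt\eta$. By Markov's inequality, $\|\eps\|\le T/4$ with probability at least $1-\eta$. On this event $\|y\|\le T/2$, and both $\|\phi_j(y)\|$ and $\|y-a_j(y)\|$ are at most $\|y\|+B_1\le T$. The network
\[
r_j(y)=T^2\sum_{i=1}^D\mathrm{sq}_\zeta\bigl((y-a_j(y))_i/T\bigr),\qquad\zeta=\frac{\delta^2}{DT^2},
\]
is then within $\delta^2$ of $\|y-a_j(y)\|^2$. It is $\Gamma$-Lipschitz on $\RR^D$, for some $\Gamma=e^{O(\Lambda)}$ that does not depend on $\theta$.

We add a small oscillation to make near ties unlikely. Let $\ell$ be the least integer with $h=2T2^{-\ell}\le\min\{s,\delta^2/(8J\Gamma)\}$, so that $\ell=O(\Lambda)$. Composing $\ell$ tent maps gives a ReLU network $\mathrm{saw}$ which, on $[-T,T]$, runs linearly between $0$ and $1$ on consecutive intervals of length $h$. With $y^{(1)}$ the first coordinate of $y$, set
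\[
q_j(y)=r_j(y)+\frac{j\delta^2}{2J}\,\mathrm{saw}(y^{(1)}),\qquad w_j=\frac{T+1}t\min_{k\ne j}(q_k-q_j),\qquad t=\frac{\eta\delta^2}{32J^3}.
\]
Property (a), continuity in $\theta$ and the size bound \eqref{eq:size} follow from the construction.

Fix $j\ne k$ and all coordinates of $y$ except the first. On each of the intervals, $q_j-q_k$ is monotone with slope at least $\delta^2/(2Jh)-2\Gamma\ge\delta^2/(4Jh)$ in absolute value. So $\{|q_j-q_k|\le t\}$ meets that interval in length at most $8Jht/\delta^2$. The density $\varphi$ of $y^{(1)}$ is unimodal, and hence $\sum_Ih\sup_I\varphi\le1+2h\sup\varphi\le2$, where $I$ runs over the intervals. It follows that
\[
\mathbb P\bigl(|y^{(1)}|\le T,\ |q_j-q_k|\le t\bigr)\le16Jt/\delta^2.
\]
There are at most $2J^2$ pairs. So with probability at least $1-2\eta$, we have $\|\eps\|\le T/4$ and all the $q_j$ differ by more than $t$. The index minimizing $q_j$ then has $w_j\ge T+1$. Each $q_k$ is within $2\delta^2$ of $\|y-a_k\|^2$, which proves (b). \qed

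\subsection{Proof of Lemma~\ref{lem:sandwich}}

(a) The $j$th summand in \eqref{eq:decoder} is zero if $w_j\le0$. If $0<w_j\le1$, it is $w_j\tilde f_j(0)$, which lies in the range of a linear chart. If $w_j>1$, it is a value of $\tilde f_j$. At most one $w_j$ is positive, and the linear charts contain the origin. So $\gamma_\theta(G_\theta(y))\le\delta$ for every $y$, and (a) follows.

(b) Let $k$ attain the minimum defining $\gamma_\theta(x)$. By \eqref{eq:retract},
\[
\EE\|a_k-x\|^2\le C_0(\gamma_\theta(x)^2+ds^2+\delta^2).
\]
Let $u_j$ be the unit vector in the direction of $a_j-a_k$, or zero if $a_j=a_k$. Put $W=\max_j|\ip\eps{u_j}|$. On the event in Lemma~\ref{lem:gate}(b), the output is $a_j$ for the index $j$ given there. Expanding the squares gives
\[
\|a_j-x\|^2\le\|a_k-x\|^2+2W(\|a_j-x\|+\|a_k-x\|)+4\delta^2,
\]
and therefore $\|a_j-x\|\le\|a_k-x\|+2W+2\delta$.

To bound $W$, fix $j$ and let $P$ be the orthogonal projection onto the span of the columns of $U_j$ and $U_k$. Its rank is at most $2d$, and $u_j$ is a function of $P\eps$. Given $P\eps$, the variable $Y=\ip{(I-P)\eps}{u_j}$ is thus a centered Gaussian with variance at most $s^2$. Hence
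\[
\EE\exp\frac{\ip\eps{u_j}^2}{8s^2}\le\EE\exp\frac{\|P\eps\|^2+Y^2}{4s^2}\le2^{d+1/2}.
\]
By Jensen's inequality, $\EE W^2\le8s^2\log(2J\cdot2^{d+1/2})\le C_0\cV$.

Finally, $\|G_\theta(y)-x\|\le4B_1+\|\eps\|$ always, and the right side has fourth moment at most $C_0B_1^4$. By the Cauchy--Schwarz inequality, the exceptional event of Lemma~\ref{lem:gate}(b) contributes at most $C_0\delta^2$. \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}

Kolmogorov and Tikhomirov \cite{KT} encode a H\"older function by predicting each local Taylor polynomial from earlier ones. We apply this idea to the Gram matrices of the Taylor coefficients, and record them only up to a factor of two.

Include the empty set and the whole cube in $\mathcal A_r$. If $\|F(0)\|>2H'$ and $r\le H'$, then $\|F\|>r$ everywhere. If $r>H'$, then either $\|F\|>r$ everywhere or $\|F\|\le3r$ everywhere. We may therefore assume that $\|F(0)\|\le2H'$. For positive definite matrices, write $X\approx_aY$ if $a^{-1}Y\preceq X\preceq aY$.

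\step{Step 1: Gram matrices on dyadic cubes.}
Let $p(t)\in\RR^k$ list the monomials of degree at most $m$ in $t\in[-1,1]^d$, so that $\|p(t)\|\le\sqrt k$. Let $Q$ be a dyadic subcube of level $\ell$, with center $z_Q$ and side $2^{1-\ell}$. The Taylor polynomial of $F$ at $z_Q$ defines a matrix $P_Q\in\RR^{D\times k}$ with
\begin{equation}\label{eq:taylor}
\|F(z_Q+2^{-\ell}t)-P_Q\,p(t)\|\le h_\ell:=C_12^{-\ell\beta}\qquad(t\in[-1,1]^d),
\end{equation}
where $C_1=C_1(d,\beta,H')$. Define the $k\times k$ matrix $\Gamma_Q=P_Q^\top P_Q+h_\ell^2I$. For the cube of level zero, $\Gamma_Q\approx_CI$.

A child $Q'$ of $Q$ has center $z_Q+2^{-\ell-1}\varsigma$ with $\varsigma\in\{\pm1\}^d$. Let $T$ be the invertible matrix with $p((t+\varsigma)/2)=Tp(t)$. It is one of $2^d$ fixed matrices. By \eqref{eq:taylor}, $\|(P_{Q'}-P_QT)p(t)\|\le2h_\ell$ on the cube. Pair this vector with a unit vector of $\RR^D$ and use the equivalence of norms on scalar polynomials of degree at most $m$. This gives $\|P_{Q'}-P_QT\|\le Ch_\ell$, with $C$ independent of $D$. Consequently $\|P_{Q'}v\|+h_{\ell+1}\|v\|$ and $\|P_QTv\|+h_\ell\|Tv\|$ are comparable for all $v\in\RR^k$. We can thus fix $a=a(d,\beta,H')$ such that
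\begin{equation}\label{eq:gram}
\Gamma_{Q'}\approx_aT^\top\Gamma_QT\ \text{ for every child }Q',\qquad\Gamma_Q\approx_aI\ \text{ at level zero}.
\end{equation}

\step{Step 2: Encoding with a bounded number of choices per cube.}
The set $\{X:X\approx_{2a}I\}$ is compact. So there is a finite set $\mathcal X$ of positive definite matrices such that each such $X$ is $\approx_2$ some member of $\mathcal X$. At level zero, choose $\widehat\Gamma_Q\in\mathcal X$ with $\widehat\Gamma_Q\approx_2\Gamma_Q$.

Suppose that $\widehat\Gamma_Q\approx_2\Gamma_Q$ has been chosen. For a child $Q'$, put $Y=T^\top\widehat\Gamma_QT$. By \eqref{eq:gram}, $Y^{-1/2}\Gamma_{Q'}Y^{-1/2}\approx_{2a}I$. Hence $\widehat\Gamma_{Q'}=Y^{1/2}XY^{1/2}$ satisfies $\widehat\Gamma_{Q'}\approx_2\Gamma_{Q'}$ for some $X\in\mathcal X$.

Stop at the first level $\ell$ with $\sqrt k\,h_\ell\le r$. We have made one choice from $\mathcal X$ for each of at most $2\cdot2^{\ell d}\le C(1+r^{-d/\beta})$ cubes. The logarithm of the number of possible arrays $(\widehat\Gamma_Q)$ is therefore at most $C(1+r^{-d/\beta})$.

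\step{Step 3: Defining the sets.}
Assign each point $z$ to one cube $Q$ of the final level by a fixed Borel rule, and write $z=z_Q+2^{-\ell}t$. For each possible array, add to $\mathcal A_r$ the set
\[
A=\{z:p(t)^\top\widehat\Gamma_Q\,p(t)>18r^2\}.
\]
By \eqref{eq:taylor}, the number $S=(p(t)^\top\Gamma_Q\,p(t))^{1/2}$ lies between $\|F(z)\|-r$ and $\|F(z)\|+2r$. Take the array built from $F$. On $A$ we have $S>3r$, so $\|F(z)\|>r$. Off $A$ we have $S\le6r$, so $\|F(z)\|\le7r$. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}

As in \cite{ADR}, we control the noise through a Gaussian process indexed by the support. Let $S$ be the union of the patches, translated by $-x_i$. It contains the origin. Define
\[
X_r=\sup_{v\in S,\,\|v\|\le r}\ip\eps v,\qquad Z_t=\sup_{v\in S}\bigl(\ip\eps v-t\|v\|^2\bigr).
\]
Consider a translated patch that meets the ball of radius $r$ at a point $v'$. By \eqref{eq:bilip}, its part in that ball is a $\sqrt2$-Lipschitz image of a subset of a $d$-dimensional ball of radius $2r$. By (G1), the supremum of $\ip\eps{v-v'}$ over this part has mean at most $2\sqrt{2d}\,rs$. Also $\EE|\ip\eps{v'}|\le rs$. Summing over the patches and applying (G2) gives $\|X_r\|_{L^6}\le Crs$.

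Put $b_l=2^ls/t$. Using $(X-a)_+\le X^3/a^2$ for $X\ge0$ and $a>0$, we obtain
\begin{equation}\label{eq:offset}
\|Z_t\|_{L^2}\le\|X_{b_0}\|_{L^2}+\sum_{l\ge1}\|(X_{b_l}-tb_l^2/4)_+\|_{L^2}\le\frac{Cs^2}t+\sum_{l\ge1}\frac{Cs^3}{t^2b_l}\le\frac{Cs^2}t.
\end{equation}

The weights $p_k=\exp(\ip\eps{v_k}/s^2-\|v_k\|^2/(2s^2)-u)$, $k\ne i$, sum to one, and $V=\sum_kp_kv_k$. Let $Q=\sum_kp_k\|v_k\|^2$ and $r_i=\|Q\|_{L^2}^{1/2}$. Then $\|V\|_{L^2}\le r_i\le R$. By Jensen's inequality and the definition of $Z_{1/4}$,
\[
\frac Q{8s^2}\le\log\sum_kp_ke^{\|v_k\|^2/(8s^2)}\le\frac{Z_{1/4}}{s^2}+\log M_i-u.
\]
If $\bar v$ is a shortest $v_k$, then $-s^2u\le\Delta_i^2/2+|\ip\eps{\bar v}|$. With \eqref{eq:offset}, this gives $r_i^2\le C(\Delta_i^2+s^2\log(eM_i))$. Finally, $\ip\eps V\le Z_t+tQ$ for every $t>0$. If $r_i>0$, the choice $t=s/r_i$ gives $\|\ip\eps V_+\|_{L^2}\le Csr_i$. If $r_i=0$, then $V=0$. \qed

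\subsection{Proof of Lemma~\ref{lem:packing}}

Let $t\ge s$. Let $I'$ be a set of indices with $\Delta_i\le t$ whose points lie in one ball of radius $t$. We claim that
\begin{equation}\label{eq:pack}
\sum_{i\in I'}\Delta_i^d\le Ct^d,\qquad\sum_{i\in I'}\omega_i\le Cs^{2-d}t^d.
\end{equation}
It suffices to treat points of one patch. By \eqref{eq:bilip}, their coordinates $z_i$ lie in a ball of radius $2t$, and the open balls with centers $z_i$ and radii $\Delta_i/3$ are disjoint. Comparing volumes proves the first bound. If $n_i=0$, then $\omega_i\le s^{2-d}\Delta_i^d$, so these indices satisfy the second bound. For the others, partition the coordinate ball into $C(t/s)^d$ cells of diameter at most $s/\sqrt2$. If a cell holds $l$ of these indices, each has $n_i\ge\max\{1,l-1\}\ge l/2$. The cell therefore contributes at most $2s^2$, and \eqref{eq:pack} follows.

Each patch has diameter at most $t_0=2\sqrt{2d}$. So $I=\{i:\Delta_i\le t_0\}$ omits at most one index per patch. Applying \eqref{eq:pack} to each patch with $t=t_0$ gives $\sum_I\Delta_i^d\le C$ and $\sum_I\omega_i\le Cs^{2-d}$. This proves the first assertion when $s=\bar s$. If $s<\bar s=n^{-1/d}$, use instead $\omega_i\le\bar s^{\,2}+\bar s^{\,2-d}\Delta_i^d$ and $n\bar s^{\,2}=\bar s^{\,2-d}$.

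For the second assertion, note that $\Delta_i\le\|x_i-x_k\|$ whenever $i\ne k$. Applying \eqref{eq:pack} to the balls with center $x_k$ and radius $ls$, $l\ge1$, we get
\[
\sum_i\omega_i(M_i-1)=\sum_k\sum_{i\ne k}\omega_ie^{-\|x_i-x_k\|^2/(8s^2)}\le(n+1)\sum_{l\ge1}Cs^2l^de^{-(l-1)^2/8}\le Cns^2.
\]
This completes the proof. \qed

\end{document}
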